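# Approximating the Adaptive Dense Subgraph Objective within $n^{1/12+\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive dense subgraph discovery maximizes $W(S)/|S|^\lambda$, where $W(S)$ is the edge weight inside a node set $S$ and $1<\lambda<2$. The best published approximation ratio on graphs with $n$ nodes is $2n^{(\lambda-1)(2-\lambda)}$, which reaches order $n^{1/4}$. We give a deterministic polynomial-time algorithm with a smaller exponent for every fixed $\lambda\in(1,2)$. Its ratio is always $O(n^{1/12+\varepsilon})$. The proof counts trees in a subgraph chosen by an extremal principle. For $\lambda<3/2$ we also construct two random graph models whose optima differ by a polynomial factor, and which low-degree polynomials cannot distinguish. Near $\lambda=1.19$ this factor exceeds $n^{0.045}$.

**Keywords:** approximation algorithm, convex size function, densest subgraph, low-degree polynomials, tree counting

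## 1 Introduction

Group-level connectome studies produce a weighted graph whose edges record evidence of association with a disease. A central task is to find a small set of brain regions that carries much of this evidence. Maximizing the average degree is tractable (Goldberg, 1984, Charikar, 2000) but often returns too many nodes, while maximizing the edge ratio returns too few. Wu et al. (2022) interpolate between the two with the objective $W(S)/|S|^\lambda$, in a method called adaptive dense subgraph discovery (ADSD). The same objective was studied by Yanagisawa and Hara (2016).

Theorem 1 of Wu et al. (2022) gives greedy peeling the ratio $2n^{(\lambda-1)(2-\lambda)}$ for $1<\lambda<2$. Kawase and Miyauchi (2018) had obtained this ratio by comparing the peeling solution with the heaviest edge. They also noted that the densest $k$-subgraph algorithm of Bhaskara et al. (2010) gives $O(n^{1/4+\varepsilon})$. We know of no better published guarantee; see also the survey of Lanciano et al. (2023).

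We lower the worst-case exponent from $1/4$ to $1/12$. Counting trees with fixed leaves is the method of Bhaskara et al. (2010). Splitting a relation into uniform parts, so that counts obey entropy inequalities, is due to Alon et al. (2007). The main new step is the choice of the subgraph in which we count: it maximizes its own density minus a penalty for the degrees of the surrounding graph. This choice forces every small set found by the algorithm to miss most of the subgraph, which sharpens each tree count.

We also give evidence that a polynomial loss is unavoidable. The construction is a version of the planted unbalanced expansion model of Applebaum et al. (2010). Its analysis follows the conditional low-degree calculation of Dhawan et al. (2023), which Hair and Sahai (2026) have also applied to expanding planted graphs.

## 2 Methods

### 2.1 Background: the adaptive density function

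Let $G=(V,E,W)$ have $n$ nodes and nonnegative edge weights, not all zero. For fixed $\lambda\in(1,2)$, write

$$f(S;\lambda)=\frac{W(S)}{|S|^\lambda},\qquad \beta=\lambda-1,\qquad \eta=2-\lambda,$$

and let $S^*_\lambda$ be a maximizer.

It suffices to treat unweighted bipartite graphs. Discard the edges lighter than $n^{-4}$ times the largest weight. Group the other edges by their weight, rounded down to a power of two, and by the first binary digit in which the labels of their endpoints differ. This gives $O(\log^2 n)$ bipartite graphs. Solving each without weights and keeping the best answer loses a factor $O(\log^2n)$.

We identify a bipartite graph with its edge set, so its two *sides* contain no isolated nodes.

### 2.2 Recursive tree enumeration

#### 2.2.1 Uniform parts

For $R\subseteq V^I$ and $A\subseteq I$, let $R_A$ be the projection on the coordinates $A$. For disjoint $A$ and $B$, a *fiber of $A$ over $B$* is the set of values on $A$ that occur in $R$ together with one given element of $R_B$. We call $R$ *$K$-uniform* if, for all such $A,B$, every fiber has cardinality within a factor $K$ of $|R_{A\cup B}|/|R_B|$.

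For $|I|\le t$, Lemma 1 in the appendix splits any $R$ into at most $K$ parts that are $K$-uniform, where $K=(\log n)^{O_t(1)}$. The words *split* and *uniform* refer to this lemma. For a tree $T$ whose nodes are properly assigned to the two sides, $\mathrm{Hom}(T,J)$ is the set of side-preserving homomorphisms from $T$ to $J$.

#### 2.2.2 The algorithm

To *examine* a bipartite graph with $p$ nodes on one side and $q\ge p$ on the other, record the smaller side together with the $p$ nodes of largest degree on the larger side. If the graph has $e$ edges, the recorded set has objective value at least

$$\frac{e}{4qp^\beta}.\tag{1}$$

The algorithm has two constant integer parameters, $t$ and $L$. Each call keeps its own list of *visible* node sets.

**Algorithm 1.** Split $E$ and call Explore$(J,0)$ on every part $J$. Output the best recorded set.

```
procedure Explore(J, depth)
1: Examine J. If depth = L^4, return.
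2: Make every neighborhood in J visible of order 0.
3: for each tree T with at most t nodes, and each assignment of sides:
      split Hom(T,J), and in every part:
         examine all fibers of {v,w}, for each edge vw of T;
         make all fibers of single nodes visible of order 0.
4: for i = 0,...,3L-1 and each visible set S of order i:
      split the edges of J that meet S, and for every part J':
         make the sides and neighborhoods of J' visible of order i+1;
         call Explore(J', depth+1).
```

Each call does polynomial work and makes polynomially many further calls. The depth is bounded, so the running time is polynomial.

## 3 Theoretical results

Put $j=\lfloor1/\eta\rfloor$ and $\gamma=j\eta^2\beta^j$. Then $\gamma<\beta\eta=(\lambda-1)(2-\lambda)$.

**Theorem 1 (Approximation property of Algorithm 1).** *Let $1<\lambda<2$ and $\theta>\min\{1/12,\gamma\}$. For suitable constants $t$ and $L$, the reduction of Section 2.1 and Algorithm 1 find, in deterministic polynomial time, a set $\tilde S$ with*

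$$f(S^*_\lambda;\lambda)\le O(n^\theta)\,f(\tilde S;\lambda).$$

The next theorem limits what low-degree methods can achieve.

**Theorem 2 (Low-degree barrier).** *Let $1<\lambda<3/2$, $\zeta=\sqrt{2\beta}$ and $0<\theta<\beta(1-\zeta)/(1+\zeta)$. There are $\epsilon>0$ and distributions $\mathbb P_n,\mathbb Q_n$ on weighted graphs with at most $2n$ nodes such that, as $n\to\infty$:*

1. *The optimum is at least $n^\theta$ under $\mathbb P_n$, and is $O(\log n)$ with probability $1-o(1)$ under $\mathbb Q_n$.*
2. *Uniformly over polynomials $g$ of degree at most $n^\epsilon$ in the edge weights,*
$$|\mathbb E_{\mathbb P_n}g-\mathbb E_{\mathbb Q_n}g|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q_n}g}.$$

An algorithm with approximation exponent below $\theta$ would distinguish these distributions. The table compares the exponents, rounded to three decimals. The value $\lambda=1.2$ is the one selected in the schizophrenia study of Wu et al. (2022).

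| $\lambda$ | 1.1 | 1.2 | 1.5 | 1.8 | worst case |
|---|---|---|---|---|---|
| Earlier bound | 0.090 | 0.160 | 0.250 | 0.160 | $1/4$ |
| Theorem 1 | 0.081 | 0.083 | 0.083 | 0.066 | $1/12$ |
| Theorem 2 | 0.038 | 0.045 | – | – | $(5\sqrt5-11)/4$ |

Both proofs are in Appendix A.

## 4 Discussions

Theorem 1 improves the approximation exponent of the ADSD objective on the whole interval $1<\lambda<2$. Its worst-case exponent is less than twice that of the barrier in Theorem 2. We do not determine the optimal exponent. Theorem 2 concerns low-degree tests only, and it gives no barrier for $\lambda\ge3/2$. The running time of Algorithm 1 is a polynomial of very large degree, so the algorithm is not a practical replacement for peeling.

## 5 Appendix A

### 5.1 Preliminary lemmas

**Lemma 1.** *For fixed $t$ there is $K=(\log n)^{O_t(1)}$ such that every $R\subseteq V^I$ with $|I|\le t$ can be partitioned in polynomial time into at most $K$ parts, each $K$-uniform.*

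*Proof.* For each tuple and each $A\subseteq I$, count the tuples that agree with it on $A$, and round the count down to a power of two. There are at most $M=(1+t\log_2n)^{2^t}$ patterns of rounded counts. Let $R'$ be the largest class, with pattern $(n_A)$. Then $|R'|\ge|R|/M$ and $|R'_A|\le|R|/n_A$.

While some value on some $A$ is shared by a positive number of remaining tuples of $R'$ that is below $n_A/(2^{t+1}M)$, delete those tuples. At most $|R|/(2M)$ tuples are deleted in total.

Each surviving value on $A$ is now shared by between $n_A/(2^{t+1}M)$ and $2n_A$ tuples. Hence each fiber of $A$ over $B$ has cardinality within a factor $2^{t+2}M$ of $n_B/n_{A\cup B}$. The survivors therefore form a $(2^{t+2}M)^2$-uniform set of at least $|R|/(2M)$ tuples. Remove it and repeat. This ends after $O(Mt\log n)$ rounds. □

#### 5.1.1 An extremal configuration

We first fix two constants $c$ and $\omega$.

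- If $\gamma<1/12$, choose $c$ with $\gamma<c<\min(\theta,\beta\eta)$, and let $\omega=0$.
- Otherwise let $c=1/12$. Let $\omega=1/6$ if $1/3\le\beta\le2/3$, and $\omega=4/25$ if not.

In both cases $c<\min(\theta,\beta\eta)$. For both orderings $(p,q)$ of the pair $(c,c\eta/\beta)$,

$$p<\eta,\qquad q\ge\omega(\eta-p).\tag{2}$$

The first inequality follows from $p+q=c/\beta<\eta$. When $\omega>0$, the second says that $y\ge\omega(1-y)(12y-1)$ for $y\in\{\beta,\eta\}$. This is $(3y-1)(4y-1)\ge0$ when $\omega=1/6$, and $48y^2-27y+4\ge0$ when $\omega=4/25$. Both hold on the required ranges.

We choose $t$ first, then $L$ large, and put $\varepsilon=1/L$, with $c+\varepsilon<\theta$. **Suppose that Algorithm 1 has ratio greater than $n^{c+\varepsilon}$ on unweighted bipartite graphs with arbitrarily large $n$.** We work under this assumption until it is contradicted in Section 5.2. Terms $o(1)$ refer to $n\to\infty$. In particular, $\log_nK=o(1)$.

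Let $n^r$ be the output value, so $r\ge-o(1)$. Given a *shift* $r_s\ge r/\eta$ for each side $s$, define the *size* of a set $S$ on side $s$ by

$$\ell(S)=\log_n|S|-r_s.$$

Sizes may be negative. For a set of tuples we subtract one shift per coordinate.

In an examined graph, the degrees on each side agree up to a factor $K^2$. Suppose one side has size $x$, the neighborhoods contained in that side have size $m$, and those contained in the other side have size $d$. Let the edge density be $n^{-i}$. Up to $o(1)$, the sides have sizes $x=m+i$ and $d+i$, and (1) gives $i\ge\eta\min(m+i,d+i)$. Therefore

$$x\ge m+\frac\eta\beta\min(m,d)-o(1).\tag{3}$$

A *configuration* $(J,H,\kappa)$ consists of a call of Explore with graph $J$, a nonempty uniform subgraph $H\subseteq J$, and a real number $\kappa$. Its shifts are those that give both sides of $H$ the size $\kappa$, and they are required to be at least $r/\eta$.

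The average degrees on the two sides of $H$ then correspond to a common size $\delta\le\kappa$. Let $a\le b$ be the sizes of the largest neighborhoods in $J$ on the two sides, so $\delta\le a$. Define

$$\Delta=\delta-\beta\kappa,\qquad \sigma=b+\frac\eta\beta a,\qquad \text{score}=\Delta-c\sigma-\varepsilon^3\,\text{depth}.$$

By (3), $\sigma\le1+o(1)$. For fixed $J$ and $H$, the score increases with $\kappa$ at rate $\eta-c/\beta>0$. So a configuration of maximum score exists.

Some graph of depth zero has a uniform subgraph $H$ consisting of at least a $K^{-2}$ fraction of the edges of an optimal set. If its sides have $n^x\ge n^y$ nodes, take $\kappa=y-r/\eta$. Then

$$\Delta=\log_n|H|-x-\beta y-r\ge c+\varepsilon-o(1).$$

Thus the maximum score is at least $\varepsilon/2$. **Fix a maximizing configuration $(J,H,\kappa)$.** Since $\Delta\le\eta\delta$ and $\sigma\ge\delta/\beta$,

$$\varepsilon/2+\varepsilon^3\,\text{depth}\le\Delta-c\sigma\le(\eta-c/\beta)\delta.$$

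Hence its depth is less than $L^4$, and $\sigma\ge\varepsilon/2$. From now on, visible sets are those of this call.

Divide all sizes, as well as $\kappa,\delta,\Delta$, by $\sigma$. One unit of depth then costs at most $2\varepsilon^2$. For some $\nu\in(0,1]$ we have

$$a=\beta\nu,\qquad b=1-\eta\nu,\qquad c\le\Delta\le\delta\le\kappa\le1,\tag{4}$$

where the last inequality uses $\beta\kappa\le\delta\le a$.

Name the sides $X,Y$ so that the largest neighborhoods of their nodes have sizes $d_X=a$ and $d_Y=b$. Put $\tau_X=1$ and $\tau_Y=\nu$. Writing $\bar s$ for the side opposite to $s$, we have

$$\tau_s-d_{\bar s}=\eta\nu\quad\text{for both sides }s.\tag{5}$$

For a set $S$ that meets $V(H)$, let

$$h(S)=\ell(S\cap V(H)),\qquad g(S)=h(S)-\omega\ell(S).$$

The symbol $\lesssim$ means $\le$ up to an additive $O(\varepsilon)$. Implied constants depend only on $\lambda,c,t$.

#### 5.1.2 Visible sets

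We use the following *step* from a visible set $S$ of order less than $3L$ that lies on side $s$ and meets $V(H)$.

One of the parts $J'$ formed from $S$ in line 4 contains a uniform graph $H'$ consisting of at least a $K^{-2}$ fraction of the $H$-edges at $S$. Because $H$ is uniform, side $s$ of $H'$ has size $h(S)+o(1)$, and its nodes have $H'$-neighborhoods of size $\delta+o(1)$.

Let $S'$ be side $\bar s$ of $J'$. Let $m\le d_{\bar s}$ and $d\le d_s$ be the largest sizes of $J'$-neighborhoods contained in $S$ and in $S'$, respectively. Counting edges and applying (3) gives, up to $o(1)$,

$$\ell(S')+m\le\ell(S)+d_s,\qquad \ell(S)\ge m+\frac\eta\beta\min(m,d).\tag{6}$$

Take the $J'$-neighborhoods of a node of largest $H'$-degree on each side. These are visible sets $S^-\subseteq S$ and $S^+\subseteq S'$, and up to $o(1)$,

$$\ell(S^-)\le m,\quad h(S^-)\ge h(S)+\delta-h(S'),\qquad \ell(S^+)\le d,\quad h(S^+)\ge\delta.\tag{7}$$

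**Lemma 2.** *If $S$ is visible of order at most $L$, lies on side $s$ and meets $V(H)$, then $g(S)\lesssim\kappa-\omega\tau_s$.*

*Proof.* Take a step from $S$. Let sides $s$ and $\bar s$ of $H'$ have sizes $\kappa-\iota$ and $\kappa-\iota'$. Then $\iota,\iota'\ge0$, $\iota=\kappa-h(S)+o(1)$ and $\iota'\ge\kappa-h(S')$.

Put $x=\max(\iota,\iota')$. Then $(J',H',\kappa-x)$ is a configuration, with shifts larger by $x-\iota$ and $x-\iota'$ in the current units. Passing to it lowers $\Delta$ by $\eta x-\iota'+o(1)$. It lowers the two largest neighborhood sizes by

$$F=d_s-d+x-\iota'\ge0,\qquad B=d_{\bar s}-m+x-\iota\ge0.$$

As a function of these two sizes, $c\sigma$ is continuous and piecewise linear, with gradient $(c,c\eta/\beta)$ or its reverse. So it falls by at least $pF+qB$ for one of the two orderings $(p,q)$. Maximality of the score gives

$$\eta x-\iota'\ge pF+qB-O(\varepsilon^2).$$

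In particular $\iota'\le\eta x+O(\varepsilon^2)$. Hence $x=\iota+O(\varepsilon^2)$ and

$$\iota'\le\eta\iota+O(\varepsilon^2).\tag{8}$$

Substituting for $x$ and using $\iota'\ge0$, we also obtain

$$(\eta-p)(\iota-\iota')\ge p(d_s-d)+q(d_{\bar s}-m)-O(\varepsilon^2).\tag{9}$$

Let $\Xi(S)=g(S)+\omega\tau_s-\kappa$. By (5) and (6), and then by (2) and (9),

$$\Xi(S')-\Xi(S)\ge\iota-\iota'-\omega(d_{\bar s}-m)-o(1)\ge-O(\varepsilon^2).$$

Replace $S$ by $S'$, and do this $L$ times. Then $\Xi$ decreases by at most $O(\varepsilon)$ in total. Initially $\iota\le2/\varepsilon$, so (8) gives $\iota=O(\varepsilon^2)$ at the final set.

Take one more step from the final set, which we again call $S$, on side $s$. By (9), $d\gtrsim d_s$ and $m\gtrsim d_{\bar s}$. Then (6) gives $\ell(S)\gtrsim d_{\bar s}+\eta\nu=\tau_s$. So $\Xi\lesssim0$ at the final set, and therefore at the original one. □

**Lemma 3.** *Let $z_0=c/((1-\omega)\gamma)$. Then $\nu\gtrsim z_0$. Moreover, every visible set $S$ of order $0$ with $h(S)\ge\delta-o(1)$ has $\ell(S)\gtrsim\beta z_0$.*

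*Proof.* First suppose that $x=\ell(S)\le a$. Put $S_0=S$ and $S_{i+1}=S_i^-$ for $0\le i<j$.

If one of these steps has $d<\beta x$, start again with its set $S^+$ in place of $S$. A restart multiplies $x$ by at most $\beta$, and $x\ge\delta-o(1)\ge c-o(1)$ always holds. So there are $O(1)$ restarts, and all orders stay below $L$. We may thus assume $d\ge\beta x\ge\beta\ell(S_i)$ in every step. Then (6) and (7) give $\ell(S_i)\lesssim\beta^ix$.

By (6), (7), Lemma 2 and (5),

$$g(S_{i+1})\gtrsim g(S_i)+\delta-\omega d_s-g(S_i')\gtrsim g(S_i)-(\kappa-\delta-\omega\eta\nu).$$

Since $g\le(1-\omega)\ell$, it follows for $0\le i\le j$ that

$$\delta-\omega x-i(\kappa-\delta-\omega\eta\nu)\lesssim(1-\omega)\beta^ix.$$

Average the cases $i=j-1$ and $i=j$ so that $i$ has mean $\beta/\eta$. The mean of $\beta^i$ is then $j\eta\beta^{j-1}$, and we obtain

$$\Delta/\eta+\omega(a-x)\lesssim(1-\omega)j\eta\beta^{j-1}x.$$

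As $\Delta\ge c$ and $x\le a$, this gives $x\gtrsim\beta z_0$.

Applied to the $J$-neighborhood of an $X$-node of $H$, the bound shows $\beta\nu=a\gtrsim\beta z_0$. This also covers the sets with $\ell(S)>a$. □

#### 5.1.3 Counting trees

In this subsection $z$ is a constant with $a\le z\le\min(z_0,1)$. Put

$$\phi(x)=\max\{\beta x,\ x-\eta z\},\qquad \psi(x)=\max\{(1-\eta^2)x,\ x-\eta(z-a)\}.$$

We build a rooted tree in which some leaves are *pinned*, and we track a pair $(C,x)$. Here $s$ is the side of the current root. Start with an unpinned root, one pinned neighbor and the pair $(0,d_{\bar s})$. The following operations are allowed.

| Operation | Change to the tree | New pair |
|---|---|---|
| Pin | Attach a pinned leaf to the root | $(C,\phi(x))$ |
| Advance | Attach an unpinned node to the root and make it the new root | $(C+\phi(x),\ x+d_s-\phi(x))$ |
| Leg (for $s=X$) | Attach to the root a two-edge path whose far end is pinned | $(C+\beta a,\ \psi(x))$ |
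| Relax | None | Any $(C',x')$ with $C'\ge C$ and $C'+x'\ge C+x$ |

**Lemma 4.** *Suppose the final tree $T$ has at most $t$ nodes and $e$ edges. Suppose it has $u$ unpinned nodes, of which $u_X$ lie on side $X$. Let $\Phi=C+x$ for the final pair. Then*

$$e\Delta+(u-\eta e)(\kappa-\omega\nu)\lesssim\omega u_X(1-\nu)+(1-\omega)\Phi.\tag{10}$$

*Proof.* Map one edge of $T$ to a uniformly random edge of $H$, and extend outward by independent uniformly random neighbors. A homomorphism $\xi$ has probability

$$|H|^{-1}\prod_v\deg_H(\xi_v)^{1-\deg_T(v)},$$

whichever edge is used first. Some part $R$ of $\mathrm{Hom}(T,J)$ has probability at least $1/K$. Therefore $R\cap\mathrm{Hom}(T,H)$ has size at least $\kappa+e\delta-o(1)$.

For disjoint sets $A,B$ of tree nodes, put $\ell(A\mid B)=\ell(R_{A\cup B})-\ell(R_B)$. These quantities satisfy the chain rule. Up to $o(1)$, $\ell(A\mid B)$ is the size of every fiber of $A$ over $B$. So enlarging $B$, while keeping it disjoint from $A$, increases it by at most $o(1)$.

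*Part 1: one edge.* Let $vw$ be an edge of $T$, and let $U$ be a set of nodes other than $v$ in the component of $v$ in $T-vw$. Given $\xi$ on $U\cup\{v\}$, the node $\xi_w$ is a uniform $H$-neighbor of $\xi_v$. So some fiber of $w$ over $U\cup\{v\}$ contains at least a $1/K$ fraction of an $H$-neighborhood. Lemma 3 gives $\ell(w\mid v,U)\gtrsim\beta z$. Applying (3) to a fiber of $\{v,w\}$ over $U$ now yields

$$\ell(v\mid w,U)\lesssim\phi\big(\ell(v\mid U)\big).\tag{11}$$

*Part 2: the operations.* At any stage of the construction, let $P$ be the unpinned nodes, $U$ the pinned nodes and $v$ the root. We claim that

$$\ell(P\setminus v\mid v,U)\lesssim C,\qquad \ell(P\mid U)\lesssim C+x.\tag{12}$$

This holds at the start and is preserved by Relax. Write $C_0=\ell(P\setminus v\mid v,U)$, and let $w$ be a new neighbor of $v$. The function $\phi$ is nondecreasing and $1$-Lipschitz, so (11) gives

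$$\ell(P\mid w,U)\lesssim C_0+\phi(C+x-C_0)\lesssim C+\phi(x).$$

This proves (12) after Pin. Together with $\ell(w\mid v)\lesssim d_s$, it proves (12) after Advance.

A Leg $vww'$ adds the same nodes as Advance followed by Pin. Hence

$$\ell(P,w\mid U,w')\lesssim C+\phi(x)+\phi(x+a-\phi(x)).$$

The right side equals

$$C+\beta a+\max\{(1-\eta^2)x,\ x-\eta^2z,\ x-\eta(z-a)\},$$

which is $\lesssim C+\beta a+\psi(x)$ because $a\gtrsim\beta z$. Also (11) gives $\ell(w\mid v,w')\lesssim\phi(a)=\beta a$. These two bounds prove (12) after Leg.

*Part 3: the count.* Let $P,U$ now refer to the final tree. We count $R\cap\mathrm{Hom}(T,H)$ by choosing the pinned nodes one at a time.

The first pinned node $v_0$ ranges over a set of size $\kappa$. Each later one lies both in $V(H)$ and in a visible fiber over the earlier ones, so Lemma 2 applies to it. Writing $\tau_v$ for the value of $\tau$ on the side of $v$, we get

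$$\kappa+e\delta\lesssim|U|\kappa-\omega\sum_{v\in U\setminus v_0}\tau_v+\omega\,\ell(U\setminus v_0\mid v_0)+\ell(P\mid U).$$

The degree bounds in $J$ and (5) give

$$\ell(U\setminus v_0\mid v_0)+\ell(P\mid U)\lesssim\sum_{v\ne v_0}(\tau_v-\eta\nu).$$

Combine these two inequalities. Then substitute $\delta=\Delta+\beta\kappa$, $|U|=e+1-u$, $\sum_{v\in P}\tau_v=u\nu+u_X(1-\nu)$ and $\ell(P\mid U)\lesssim\Phi$. The result is (10). □

### 5.2 Proof of theorem 1

If $z_0>1$, Lemma 3 contradicts $\nu\le1$ for small $\varepsilon$. This covers the case $\gamma<1/12$. It also covers $\beta>2/3$. In that range $j\ge3$, and $\eta^2(1-\eta)^j$ increases for $\eta\le1/j$, so

$$\gamma\le\frac1j\Big(1-\frac1j\Big)^j\le\frac8{81},\qquad \frac{21}{25}\cdot\frac8{81}<\frac1{12}.$$

We may now assume $c=1/12$, $\beta\le2/3$ and $z_0\le1$. Since $\gamma\le4/27$, we have $z_0>2/3$. Take $z=2/3$ if $\beta<1/3$, and $z=z_0$ otherwise. Then $a\le\beta\le z$. All bounds below are Lipschitz in $\nu$, so by Lemma 3 it suffices to evaluate them for $\nu\in[z,1]$.

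We use the following trees.

| Tree | $e$ | $u$ | $u_X$ | $\Phi$ |
|---|---|---|---|---|
| Edge | $1$ | $1$ | $0$ | $a$ |
| Spider | $6$ | $4$ | $1$ | $3\beta a+x_3$ |
| $k$-caterpillar, per period ($k=1,2$) | $2k+2$ | $2$ | $1$ | $\beta^{k+1}(a+b)/(1-\eta\beta^k)$ |

The edge is the starting tree rooted in $Y$. The spider is obtained from it by one Advance and two Legs, which gives

$$x_1=1-\eta^2\nu,\qquad x_2=\psi(x_1),\qquad x_3=\psi(x_2).$$

The $k$-caterpillar is a path of $2M$ unpinned nodes, each with $k$ pinned leaves. Define $x_X,x_Y$ by

$$x_X=\eta\beta^kx_Y+b,\qquad x_Y=\eta\beta^kx_X+a.$$

Then $0\le x_Y\le x_X\le(b+\eta\beta a)/(1-\eta^2\beta^2)$. Because $\nu\ge z$, this is at most $z$ provided that

$$1+\eta^2(1+\beta\eta)-1/z\ge0.\tag{13}$$

We verify (13) whenever we use a caterpillar. Under (13), $\phi$ acts as multiplication by $\beta$ throughout the following construction.

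Start in $X$, attach the leaves of the first node, and Relax to $(1,\beta^kx_X)$. Then alternate one Advance with $k$ Pins. After each group of Pins the second coordinate is alternately $\beta^kx_Y$ and $\beta^kx_X$. In each period $C$ grows by $\beta^{k+1}(x_X+x_Y)$, which is the entry in the table. Dividing (10) by $M$ and using (4), we obtain (10) for the last row of the table, with an additional error $O(1/M)$. The constant in this error is absolute.

In each case below we add these inequalities with nonnegative weights, chosen so that the weighted sums of $e$ and $u$ are $1$ and $\eta$. This eliminates $\kappa$. With bars denoting weighted sums,

$$\Delta\lesssim\Gamma+O(1/M),\qquad \Gamma=\omega\bar u_X(1-\nu)+(1-\omega)\bar\Phi.\tag{14}$$

It remains to bound $\Gamma$ by a constant less than $1/12$. We will use

$$y^3\ge2y_0y^2-y_0^2y\qquad(y\ge0).\tag{15}$$

**Case 1: $\beta<1/3$.** Here $\omega=4/25$ and $z=2/3$. Give the edge weight $1-3\beta$ and the spider weight $\beta/2$. Then

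$$\bar u_X=\beta/2,\qquad \bar\Phi=(1-3\beta)\beta\nu+\tfrac\beta2(3\beta^2\nu+x_3).$$

The function $\psi$ is jointly convex in $(x,a)$ and increasing in $x$. So $\Gamma$ is convex in $\nu$, and it suffices to check the two endpoints.

At $\nu=2/3$ we have $\psi(x)=x-\eta^2\min(x,2/3)$ and $\eta\ge2/3$. Thus $x_1\le19/27$, $x_2\le11/27$ and $x_3\le55/243$. Using $\beta^3\le\beta^2/3$,

$$\Gamma\le0.682\beta-1.4\beta^2<0.0831.$$

At $\nu=1$,

$$x_2=\max\{\beta^2(2-\beta)^2,\ \tfrac{11}3\beta-2\beta^2-\tfrac23\}\le\beta^2(4-3\beta)\le\tfrac13.$$

Here the second entry is at most $3\beta^2$, because $(1-3\beta)(2-5\beta)\ge0$. Since $z-a\ge1/3$, we get $x_3=(1-\eta^2)x_2\le\beta^3(8-9\beta)$. Hence

$$\bar\Phi\le\beta-3\beta^2+\tfrac32\beta^3+4\beta^4-\tfrac92\beta^5.$$

This polynomial has second derivative at most $-1$ on $[0,1/3]$. At $\beta=2/9$ its value is below $0.0979$ and its derivative lies in $(0,0.01)$. Therefore

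$$\Gamma\le0.84\,(0.0979+0.01/9)<0.0832.$$

**Case 2: $1/3\le\beta\le1/2$.** Write $\beta=1/2-y$ with $0\le y\le1/6$. Here $\omega=1/6$ and $z=1/(10\beta\eta^2)\ge27/40$. The left side of (13) is

$$\tfrac1{16}-\tfrac54y+6y^2+9y^3-y^4\ \ge\ \tfrac1{16}-\tfrac{47}{36}y+\tfrac{22}3y^2>0.$$

We used $9y^3-y^4\ge8y^3$, then (15) with $y_0=1/12$, and finally the negative discriminant.

Next we bound $x_3$. The log-concave function $\eta^2(10\beta-1)$ is at least $1$ at both ends of the interval, so $z(1+\eta^2)\le1$. Together with $\nu\ge z$ and $\eta\ge\beta$, this bounds both entries of $\psi(x_1)$ by $1-2\eta^2z$. That is, $x_2\le1-1/(5\beta)$. The two entries of $\psi(x_2)$ are therefore at most

$$(2-\beta)(\beta-\tfrac15)=0.45-1.2y-y^2$$

and

$$1-\frac1{5\beta}-\frac1{10\beta\eta}+\beta\eta\le0.45-0.8y-4.2y^2.$$

Both quadratics lie below $\frac{29}{60}-\frac32y$, since the differences have negative discriminant. So $x_3\le\frac{29}{60}-\frac32y$.

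Give the spider weight $y$ and the $1$-caterpillar weight $(3\beta-1)/2$. Then $\bar u_X=\beta/2$. Using $1/(1-\beta\eta)\le4/3$ and $a+b=1-2y\nu$,

$$12\Gamma\le10y\Big(\tfrac{29}{60}-\tfrac32y+3\beta^2\nu\Big)+\tfrac{10}3(1-6y)\beta^2(1-2y\nu)+\beta(1-\nu).$$

The right side is affine in $\nu$. At $\nu=27/40$ it equals

$$\tfrac{239}{240}+\tfrac9{80}y-\tfrac23y^2-\tfrac{125}4y^3+27y^4\le\tfrac{239}{240}+\tfrac9{80}y-26y^3<0.999.$$

At $\nu=1$ it equals

$$\tfrac56+\tfrac73y-5y^2-\tfrac{110}3y^3+40y^4\le\tfrac56+\tfrac{73}{27}y-\tfrac{35}3y^2<0.991.$$

In the last line we used $40y^4\le\frac{20}3y^3$ and (15) with $y_0=1/9$.

**Case 3: $1/2<\beta\le2/3$.** Write $\beta=1/2+y$ with $0<y\le1/6$. Here $\omega=1/6$ and $z=1/(20\beta^2\eta^2)\ge4/5$. Since $1+\beta\eta\ge6/5$ and $1/z\le\frac54-9y^2$, the left side of (13) is at least

$$0.05-1.2y+10.2y^2>0.$$

Give the $1$-caterpillar weight $(2-3\beta)/2$ and the $2$-caterpillar weight $y$. Then $\bar u_X=\eta/2\le1/4$. We have $a+b\le2\beta$, $1/(1-\eta\beta)\le4/3$ and $1/(1-\eta\beta^2)\le6/5$. Hence

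$$\begin{aligned}
\bar\Phi&\le\tfrac43(2-3\beta)\beta^3+\tfrac65(2\beta-1)\beta^4\\
&=\tfrac1{12}+0.15y-0.8y^2-\tfrac{26}{15}y^3+0.8y^4+2.4y^5\\
&\le\tfrac1{12}+0.15y-0.8y^2-1.5y^3\\
&\le\tfrac1{12}+\tfrac{47}{300}y-y^2<0.0895,
\end{aligned}$$

where the last line uses (15) with $y_0=1/15$. It follows that

$$12\Gamma=10\bar\Phi+2\bar u_X(1-\nu)<0.895+0.1=0.995.$$

In all three cases $12\Gamma<0.999$. Choose $M$ large, put $t=6M$, and then choose $L$ large. For large $n$, (14) contradicts $\Delta\ge1/12$.

Algorithm 1 therefore has ratio $O(n^{c+\varepsilon})$ on unweighted bipartite graphs. Since $c+\varepsilon<\theta$, the reduction of Section 2.1 completes the proof. □

### 5.3 Proof of theorem 2

The notation in this proof is independent of Sections 5.1 and 5.2. Choose $\nu<1/(1+\zeta)$ with $\beta\nu(1-\zeta)>\theta$. Then choose $C>1/(1-\zeta)$ close enough to $1/(1-\zeta)$ that

$$2\zeta\nu-1+C\nu(1-\zeta)^2<0.\tag{16}$$

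Put $N=\lceil n^\nu\rceil$, $d=\lfloor N^\beta\rfloor$, $k=\lceil N^\zeta\rceil$ and $D=\lfloor n^\epsilon\rfloor$, where $\epsilon>0$ is small.

An $n\times d$ array with entries in $[N]$ defines a bipartite graph between rows and symbols. The weight of an edge is the number of times the symbol occurs in the row. Under $\mathbb Q_n$ the array is uniformly random.

For a $k\times d$ array $A$ with entries in $[k]$, let $\mathcal E$ be the event that every set of $u\le D$ rows contains at least $du-Cu$ distinct symbols. For uniform $A$, a union bound over the rows and the positions of repeated symbols gives

$$\Pr(\mathcal E^c)\le\sum_{u\ge1}\big(k\,(D^2d^2/k)^C\big)^u=o(1).$$

This holds for small $\epsilon$, since $d^2\le k^\zeta$ and $C(1-\zeta)>1$.

To sample $\mathbb P_n$, draw $A$ conditioned on $\mathcal E$ and a uniformly random map $\chi:[k]\to[N]$. Place the rows of $\chi(A)$ by a uniformly random injection into the $n$ rows. Fill all other entries independently and uniformly.

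*Part 1: the optimum.* Under $\mathbb P_n$, some set of at most $2k$ nodes carries weight $kd$. Its objective value is at least $N^{\beta(1-\zeta)-o(1)}\ge n^\theta$.

Under $\mathbb Q_n$, the weight of a set of $s$ nodes is binomial with mean at most $sd\min(1,s/N)\le s^\lambda$. By the Chernoff bound it exceeds $6s^\lambda\log_2n$ with probability at most $n^{-6s}$. A union bound over all sets proves the first assertion.

*Part 2: low-degree polynomials.* Write the likelihood ratio of the arrays in its orthogonal Efron–Stein decomposition $\sum_F\Lambda_F$ under $\mathbb Q_n$, where $F$ ranges over sets of positions. A polynomial of degree at most $D$ in the weights is a sum of functions of at most $D$ positions. By Cauchy–Schwarz it suffices to show that

$$\sum_{1\le|F|\le D}\|\Lambda_F\|^2=o(1).$$

Fix $F$ with $e\le D$ positions lying in exactly $u$ rows. The array $A$ and the injection partition $F$ into blocks. Planted positions with the same symbol of $A$ form a block, and every other position is a singleton. Given the partition, the blocks receive independent uniform symbols.

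If there are $e-w$ blocks, the conditional likelihood ratio on $F$ has norm $N^{w/2}$. If some block is a singleton, this ratio does not depend on that position, so it contributes nothing to $\Lambda_F$.

A partition without singletons has $e\le2w$ and requires all $u$ rows to be planted. By $\mathcal E$ it also has $w\le Cu$. Its probability is at most $2(k/n)^uk^{-w}$, and there are at most $D^{2Cu}$ such partitions. The triangle inequality gives

$$\|\Lambda_F\|^2\le4D^{4Cu}(k/n)^{2u}\max_{e/2\le w\le Cu}(N/k^2)^w,$$

and $\Lambda_F=0$ if $e>2Cu$.

There are at most $n^u(Dd)^e$ sets $F$ with these parameters. Use $d^e\le d^{2w}$ and $d^2N/k^2\le N^{(1-\zeta)^2}$ to obtain

$$\sum_{1\le|F|\le D}\|\Lambda_F\|^2\le\sum_{u\ge1}\Big(D^{O(1)}\,\frac{k^2}{n}\,N^{C(1-\zeta)^2}\Big)^u,$$

where the exponent of $D$ depends only on $C$. By (16), this is $o(1)$ for small enough $\epsilon$. □
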